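# Trading Rounds for Approximation in Deterministic MapReduce Algorithms for k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study deterministic MapReduce algorithms for $k$-center on $n$ points of a general metric, accessed through a distance oracle. On machines with memory polynomial in $k\log n$, known deterministic algorithms either take $\Omega(k)$ rounds or have an unbounded approximation factor. For every fixed integer $\beta\ge1$ and $\eta>0$, we give a deterministic $10\beta$-approximation for such machines. It runs in $O(k^{1/\beta+\eta}\log_k^4n)$ rounds, with $O(n)$ total memory and $O(nk)$ total time.

We then show that any factor below $2\beta+1$ needs $\Omega(k^{1/\beta})$ deterministic rounds, if the total memory is linear and both $k$ and the machine memory are at most a small power of $n$ depending on $\beta$. Thus, for $\log^{\omega(1)}n\le k\le n^{o(1)}$, a constant factor $\alpha\ge2$ takes $k^{\Theta(1/\alpha)}$ deterministic rounds in this model.

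**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** MapReduce, Clustering, k-center, Derandomization, Lower bounds.

## 1. INTRODUCTION

Clustering summarizes a data set by a few representatives, and $k$-center is among its simplest formulations. We are given an integer $k$ and a set $U$ of $n$ points with a metric $d$. Write $d(v,C)=\min_{u\in C}d(v,u)$. We seek a set $C\subseteq U$ of at most $k$ *centers* that minimizes $\max_{v\in U}d(v,C)$. Let OPT be the minimum. An optimal solution partitions $U$ into at most $k$ *optimal clusters*, each of diameter at most $2\,\mathrm{OPT}$. We assume $2\le k<n$.

Sequentially, factor 2 is achievable and any smaller constant is NP-hard [9, 12]. Gonzalez's algorithm [9] repeatedly adds the point farthest from the current centers. It is deterministic and takes $O(nk)$ time, and $\Omega(nk)$ time is needed for any bounded factor [4].

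**Clustering Large Data:** In the MapReduce model [14], the input is spread arbitrarily over machines of limited memory. The machines compute locally and exchange messages between rounds, and the number of rounds is the main cost. Gonzalez's algorithm finds one center at a time, so its direct implementation takes $\Omega(k)$ rounds.

Im and Moseley [13] overcame this by random sampling. With $O(kn^{1/2}\log n)$ memory per machine, they obtain factor 2 in three rounds when OPT is known, and they announce four rounds when it is not. Later work includes another randomized $(2+\epsilon)$-approximation [11] and algorithms for doubling and Euclidean metrics [5, 8].

Less is known about deterministic algorithms for general metrics. Malkomes et al. [17] run Gonzalez's algorithm on every machine and again on the union of the results. This gives factor 4 with $O(\sqrt{nk})$ memory. Smaller machines need more levels of merging, and each level adds 2 to the factor [18]. With memory polynomial in $k$, the guarantee is $O(\log_kn)$. If only distance evaluations are counted, the hierarchy of Guha et al. [10] reduces the number of levels to $O(\log\log n)$, which is still unbounded.

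This leaves open whether the obstacle that motivated [13] can be overcome without sampling. Can a deterministic algorithm on small machines reach an absolute constant factor in far fewer than $k$ rounds? How many rounds does each factor require?

**Results:** Each machine has memory $s$, and the total memory is $S\ge n$. A point occupies one word and may be copied. The metric is accessed only through an oracle, which a machine may call on any two points that it holds. Our lower bounds concern this oracle model and allow unlimited local computation.

Our main result is that $k^{\epsilon}$ rounds, up to logarithmic factors, suffice for factor $O(1/\epsilon)$.

**Theorem 1.** *Fix an integer $\beta\ge1$ and $\eta>0$. There is a deterministic MapReduce algorithm for $k$-center that returns a $10\beta$-approximate solution in $O(k^{1/\beta+\eta}\log_k^4n)$ rounds. It uses $(k\log n)^{O(1)}$ memory per machine, $O(n)$ total memory and $O(nk)$ total time. The hidden constants depend only on $\beta$ and $\eta$.*

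The algorithm needs neither OPT nor a bound on the ratio between distances. To our knowledge, no earlier deterministic algorithm reached a constant factor in $k^{1-\Omega(1)}\,\mathrm{polylog}\,n$ rounds with this memory.

The form of this tradeoff cannot be improved.

**Theorem 2.** *Fix an integer $\beta\ge1$ and $0<\delta<1/(4(2^\beta-1))$. There are constants $\gamma,c>0$ such that the following holds for large $n$ and $k\le n^\gamma$. Every deterministic algorithm with $Ss\le n^{1+\delta}$ and approximation factor below $2\beta+1$ uses more than $(k/c)^{1/\beta}-2$ rounds, even when it knows* OPT.

**Corollary.** *Fix $\alpha\ge2$ and let $\log^{\omega(1)}n\le k\le n^{o(1)}$. Allow $O(n)$ total memory and $k^a$ memory per machine, for a large enough constant $a=a(\alpha)$. The number of rounds needed for a deterministic $\alpha$-approximation is $\Omega(k^{2/(\alpha+1)})$ and $O(k^{20/\alpha})$.*

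The lower bound is Theorem 2 with $\beta=\lfloor(\alpha+1)/2\rfloor$. For $\alpha\ge10$, the upper bound is Theorem 1 with $\beta=\lfloor\alpha/10\rfloor>\alpha/20$ and small $\eta$. For $\alpha<10$, run Gonzalez's algorithm in $O(k\log_kn)$ rounds. We do not determine the exact constant in the exponent.

For factors below 3, the lower bound extends to much larger machines.

**Theorem 3.** *Fix $\gamma>0$ and let $c=\lfloor1/\gamma\rfloor+1$. For large $n$, every deterministic algorithm with $k^2Ss\le n^{2-\gamma}$ and approximation factor below 3 uses more than $k/c-2$ rounds, even when it knows* OPT.

For example, take linear total memory, the machine memory of [13], and $k=n^{1/7}$. Factor 2 then takes three rounds with sampling and $\Omega(n^{1/7})$ rounds without it. The preprint [1] states a constant-round 2-approximation built from local coresets. We do not use it, and by Theorem 3 no such guarantee can hold for a deterministic algorithm in our model. Our bounds count oracle calls, so the circuit barrier of [19] does not apply to them.

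We use several known ideas. Growing a ball by a factor $k^{1/\beta}$ per step is familiar from sparse partitions [3]. Our selection routine is a deterministic form of sample-and-prune [13, 15], and it merges Carathéodory sets as in [16]. Adversaries that answer by shortest paths and isolate frequently queried points appear in [4, 6, 7]. Thresholds that square from level to level appear in [2]. The adversaries in [4, 6, 7] place no limit on adaptivity, so they cannot defeat Gonzalez's algorithm. Ours must keep all isolated points in a number of clusters controlled by the number of rounds.

## 2. FEWER THAN K ROUNDS, KNOWING OPT

In this section we are given a threshold $\tau\ge2\,\mathrm{OPT}$. A set is *separated* if its pairwise distances exceed $\tau$. We use three standard facts.

- A separated set has at most one point in each optimal cluster, and hence at most $k$ points.
- Every point of a set $W$ is within $\tau$ of any maximal separated subset of $W$.
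- Gonzalez's algorithm, run on any subset of $U$, covers that subset within $2\,\mathrm{OPT}$.

An *$(r,w)$-witness* for a point $v$ is a separated set of $w$ points, all within $r\tau$ of $v$. The algorithm merges centers up a tree. At each merge it tries to cover the witnesses afresh, so errors do not accumulate along the tree. If it fails to cover the witness of $v$ quickly, the failed attempts form a much larger witness for $v$ of slightly larger radius. No witness has more than $k$ points, so this can happen only a few times.

**Algorithm:** Set
$$h=\lceil\log_kn\rceil,\quad g=\lfloor k^{1/\beta}\rfloor+1,\quad p=\lceil2/\eta\rceil,\quad \lambda=k^{-2/p},\quad q=\lceil(h+1)g/\lambda\rceil .$$
Each machine first runs Gonzalez's algorithm on its input. Let $V$ be the union of the results. Place the points of $V$ at the leaves of a tree in which all leaves have depth $h$ and each node has at most $k$ children. Initially every $v\in V$ is *unfinished* and has $J(v)=\{v\}$.

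There are $\beta$ phases. In phase $j$ let
$$r=5(j-1),\qquad w=g^{j-1},\qquad \mu=\lfloor w/(h+1)\rfloor+1 .$$
Every unfinished $v$ becomes *active* and sets $L(v)=J(v)$. Each node $B$ will compute a set $X_B$. At the leaf of an active point $v$ this set is $J(v)$, and at other leaves it is empty.

The internal nodes are processed by increasing height, with all nodes of one height working in parallel. Node $B$ starts with $W=\emptyset$. For an active $v$ below $B$, let $M(v)=\{y\in L(v):d(y,W)>\tau\}$, always with respect to the current $W$. The node runs $q$ iterations of the following steps.

1. An active $v$ below $B$ is *open* if $|M(v)|\ge\mu$. Each open $v$ chooses an *offer* $F(v)\subseteq M(v)$ of exactly $\mu$ points.
2. Say that an open $u$ *serves* $v$ if at least $\lambda\mu$ points of $F(u)$ lie within $(r+5)\tau$ of $v$. The routine below selects a set $P$ of open points that together serve all open points. Each open $v$ *collects* these nearby points from one $u\in P$ that serves it.
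3. The offers of all points of $P$ are added to $W$.

A point that was open in all $q$ iterations is *promoted*. It keeps $gw$ of its collected points as its set $J(v)$ for the next phase, and it is inactive for the rest of this phase. Every other active $v$ below $B$ deletes $M(v)$ from $L(v)$. The node then takes $X_B$ to be a maximal separated subset of $W$.

Points that are still active after the root is processed are *finished*. The output is a maximal separated subset of the union of the $\beta$ sets computed at the root.

*Selection.* Let $Y$ be the union of the sets $X_{B'}$ over the children $B'$ of $B$. For an open $u$, map each point of $F(u)$ to a nearest point of $Y$. Let $a_u\in\mathbb Z^Y$ count how many points are mapped to each element of $Y$, and let $A_u=a_u^{\otimes p}$.

Start with $P=\emptyset$ and repeat the following $h$ times. Let $Z$ be the set of open points not yet served by $P$. Find $P'\subseteq Z$ with $|P'|\le|Y|^p$ such that
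$$\sum_{u\in Z}A_u=\sum_{u\in P'}x_uA_u\qquad\text{for some }x_u\ge0. \tag{1}$$
Add $P'$ to $P$ and broadcast its offers to the leaves below $B$.

The set $P'$ is found in one pass up the subtree of $B$. Each node sends its parent the sum of the vectors $A_u$ over the points of $Z$ below it. It also sends a list of at most $|Y|^p$ of these points, with their offers, whose vectors generate a cone containing that sum. The parent's sum then lies in the cone generated by its children's lists. This is a feasible linear program with $|Y|^p$ equations, and the support of a basic feasible solution is the parent's list.

**Analysis:** Fix a phase, and assume that $J(v)$ is an $(r,w)$-witness for each unfinished $v$. This holds in the first phase, and Lemma 3 carries it to the next.

**Lemma 1.** *After a node $B$ of height $i$ is processed, $|X_B|\le k$. Every active $v$ below $B$ has $|L(v)|\ge w(1-\frac{i}{h+1})$, and every point of $L(v)$ is within $2\tau$ of $X_B$.*

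*Proof.* The set $X_B$ is separated, so $|X_B|\le k$. The other claims hold at the leaves. A point $v$ that stays active at an internal node was not open in some iteration. Since $M(v)$ only shrinks, $v$ deletes at most $\mu-1\le w/(h+1)$ points. The remaining points are within $\tau$ of $W$, and so within $2\tau$ of $X_B$. ∎

**Lemma 2.** *The selection routine serves every open point, and $|P|\le hk^{2p}$.*

*Proof.* By Lemma 1 for the children of $B$, we have $|Y|\le k^2$, and every offered point is within $2\tau$ of its image in $Y$. The size bound follows.

Consider one repetition with $Z\ne\emptyset$. For $v\in Z$, let $b_v\in\{0,1\}^Y$ indicate the points of $Y$ within $(r+3)\tau$ of $v$. The triangle inequality gives two facts.

- At least $\langle a_u,b_v\rangle$ points of $F(u)$ are within $(r+5)\tau$ of $v$.
- If $u$ and $v$ share an optimal cluster, the image of every point of $F(u)$ is within $\tau+r\tau+2\tau$ of $v$. Hence $\langle a_u,b_v\rangle=\mu$.

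The entries of each $A_u$ sum to $\mu^p$, so (1) implies $\sum_{u\in P'}x_u=|Z|$. Suppose that the optimal cluster of $v$ contains at least $|Z|/k^2$ points of $Z$. Taking the inner product of (1) with $b_v^{\otimes p}$ gives
$$\sum_{u\in P'}x_u\langle a_u,b_v\rangle^p=\sum_{u\in Z}\langle a_u,b_v\rangle^p\ \ge\ \frac{|Z|}{k^2}\,\mu^p=|Z|(\lambda\mu)^p .$$
So some $u\in P'$ has $\langle a_u,b_v\rangle\ge\lambda\mu$, and it serves $v$.

The other optimal clusters together contain fewer than $|Z|/k$ points of $Z$. After $h$ repetitions, fewer than $n/k^h\le1$ points remain unserved. ∎

**Lemma 3.** *A promoted point obtains an $(r+5,gw)$-witness.*

*Proof.* All points that $v$ collects at node $B$ are within $(r+5)\tau$ of $v$. Those collected in one iteration lie in a single witness, so they are separated. They are also farther than $\tau$ from the set $W$ at the start of that iteration, which contains everything $v$ collected at $B$ earlier. The whole collection is therefore separated. Its size is at least $q\lambda\mu\ge(h+1)g\mu\ge gw$. ∎

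**Lemma 4.** *The output has at most $k$ points and covers $V$ within $(5\beta-2)\tau$.*

*Proof.* A promotion in phase $\beta$ would give a separated set of size $g^\beta>k$. So every $v\in V$ finishes in some phase. At that time $L(v)\ne\emptyset$ by Lemma 1, and $v$ is within $(r+2)\tau\le(5\beta-3)\tau$ of the root's set. Passing to a maximal separated subset adds $\tau$ and leaves at most $k$ points. ∎

It remains to count resources. There are $\beta$ phases, $h$ heights, $q$ iterations and $h$ repetitions. A repetition takes $O(h)$ rounds. The total is $O(qh^3)=O(k^{1/\beta+\eta}h^4)$ rounds.

The sets $W$ and $P$, the messages and the linear programs all have size $(k\log n)^{O(1)}$. The linear programs have integer data bounded by $nk^p$. Hence there is a bound $\sigma=(k\log n)^{O(1)}$ on the memory, communication and time of one tree node over the entire run.

Take $s=\Theta(\sigma k\log n)$. If $n\le s$, one machine runs Gonzalez's algorithm on all of $U$. Otherwise the input occupies $O(n/s)$ machines. The tree then has $O(nk/s+h)=O(n/\sigma)$ nodes, which fit on $O(n/s)$ machines and take $O(n)$ time in total. The initial runs of Gonzalez's algorithm take $O(nk)$ time.

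## 3. REMOVING THE KNOWLEDGE OF OPT

**Algorithm:** After computing $V$, let each internal node, from the bottom up, reduce the points received from its children to at most $k$ by Gonzalez's algorithm. Compute the cost $D$ of the root's set on $U$. Let $\xi=1/(5\beta)$. Run the phases of Section 2 in parallel for all thresholds
$$\tau=2D(1+\xi)^{-i},\qquad 0\le i\le\lceil\log_{1+\xi}(2h+2)\rceil .$$
Abandon a run if it produces a separated set of more than $k$ points, or if a selection leaves an open point unserved. Return the output whose cost on $V$ is smallest.

**Analysis:** Each of the $h+1$ applications of Gonzalez's algorithm adds at most $2\,\mathrm{OPT}$ to the covering radius. So $\mathrm{OPT}\le D\le(2h+2)\mathrm{OPT}$, and some threshold lies between $2\,\mathrm{OPT}$ and $2(1+\xi)\mathrm{OPT}$. That run is not abandoned. By Lemma 4, the returned set covers $V$ within
$$2(1+\xi)(5\beta-2)\,\mathrm{OPT}\le(10\beta-2)\,\mathrm{OPT}.$$
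It therefore covers $U$ within $10\beta\,\mathrm{OPT}$.

Computing $D$ takes $O(h)$ rounds and $O(nk)$ time. The abandonment rule keeps every run within the bounds of Section 2, and the number of runs is absorbed into $\sigma$. This proves Theorem 1. ∎

## 4. A LOWER BOUND FOR EVERY CONSTANT FACTOR

In one round, a machine can query only pairs of points that it holds. These pairs are determined by earlier rounds, and there are at most $Ss$ of them over all machines. We may therefore assume that an $R$-round algorithm submits $R$ batches of at most $Ss$ queries each, never repeats a query, and then names its centers.

The adversary must place the optimal centers on input points without contradicting its answers. Both lower bounds use the following observation for this.

**Lemma 5.** *Suppose that each point of a set $K$ conflicts with at most $f$ points of $K$, and that $|K|(f/|K|)^c<1$. Then there are at most $c$ points of $K$ such that every $y\in K$ is free of conflict with one of them.*

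*Proof.* Choose $c$ independent uniform points and take a union bound over $y$. ∎

We now prove Theorem 2. Put $m=kn^{1+\delta}$, $\kappa=5\cdot2^\beta$ and $\theta=\lceil4\kappa km/n\rceil$. For $1\le j\le\beta$, define
$$\theta_j=\theta^{2^{j-1}},\qquad n_j=m/\theta_j,\qquad \Lambda=2k\,\theta_1\cdots\theta_\beta,\qquad H=4\Lambda\theta_\beta .$$
Since $4\delta(2^\beta-1)<1$, there is $\gamma>0$ such that, for large $n$ and $k\le n^\gamma$,
$$\frac{4k\Lambda^2H}{n_\beta}=\frac{128k^4\theta^{4\cdot2^\beta-3}}{m}\le k^{O(1)}n^{4\delta(2^\beta-1)-1}\le n^{-\gamma}. \tag{2}$$
In particular, $4k\Lambda\le n_\beta\le n$. Let $c=\lfloor1/\gamma\rfloor+1$, and suppose that $c(R+2)^\beta\le k$. Then $R+1<k$, and there are at most $m$ queries in total. We build a metric with $\mathrm{OPT}=1$ on which the algorithm's cost is at least $2\beta+1$.

**Adversary:** There are $T=R+1$ stages. Stage $t\le R$ handles batch $t$, and stage $T$ handles the output. The *load* of a point is the number of queries involving it so far, including the current batch.

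Each point $v$ has a *level* $\ell_t(v)\in\{0,\dots,\beta\}$, which starts at $\ell_0(v)=0$ and never decreases. Points with the same history of levels form a *class*. A history is determined by when, if ever, it reaches each level. So there are at most $(T+1)^\beta\le k/c$ histories. Define the pseudometric
$$\rho_t(u,v)=\max_{t'\le t}|\ell_{t'}(u)-\ell_{t'}(v)| .$$

The adversary also keeps a growing graph of *links* with positive integer lengths, initially empty. Let dist denote its shortest-path distance. In stage $t$, the current distance between distinct points is
$$d(u,v)=\min\{2\rho_t(u,v)+2,\ \mathrm{dist}(u,v)\}. \tag{3}$$

A link $uv$ is *tight at stage $t$* if its length is $2|\ell_t(u)-\ell_t(v)|$. Let $\Gamma_t(x)$ consist of $x$ and all points joined to $x$, for some $t'\le t$, by a path of links tight at stage $t'$ along which $\ell_{t'}$ is monotone. Note that $y\in\Gamma_t(x)$ exactly when $x\in\Gamma_t(y)$.

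Stage $t$ has four steps.

1. *Requests.* Raise each point, if necessary, to the largest level requested for it below.
   - (a) For every $j$, request level $j$ for each point of load at least $\theta_j$.
   - (b) If $t=T$, request level $\beta$ for each output point.
   - (c) If the load of $x$ first reaches $H$ in this stage, request level $\beta$ for all of $\Gamma_{t-1}(x)$. Do the same for each point joined to $x$ by a link created while the level of $x$ was below $\beta$.
   - (d) For each class $K$ of stage $t-1$, and each $j$ above its level, request level $j$ for $\lfloor n_j/k\rfloor$ points of $K$. Use disjoint sets for different $j$.
2. *Propagation.* While some link $uv$ has length less than $2(\ell(u)-\ell(v))$, raise the level of $v$ by one. The resulting levels are $\ell_t$.
3. *Sealing.* Seal every class that has just reached level $\beta$. If $t=T$, also seal all remaining classes. To seal $K$, say that $y,o\in K$ *conflict* if some answered query has one end in $\Gamma_t(y)$ and the other in $\Gamma_t(o)$. Choose at most $c$ *hubs* in $K$ by Lemma 5. Join every other point of $K$, by a *hub link* of length 1, to a hub with which it has no conflict.
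4. *Answers.* For each query $uv$ of the batch in turn, answer (3) and create a *query link* $uv$ of length $2\rho_t(u,v)+2$.

**Analysis:** A sealed class never splits. Together with Step 2, this shows that from the end of Step 2 in stage $t$, every link $uv$ has length at least $2\rho_t(u,v)$. Thus $\mathrm{dist}\ge2\rho_t$.

It follows that (3) is a metric. If both $d(u,v)$ and $d(v,x)$ are attained by dist, their sum is at least $\mathrm{dist}(u,x)$. Otherwise their sum is at least $2\rho_t(u,x)+2$.

We record two more facts. First, by request (a):

> (∗) A point has fewer than $\theta_j$ query links that were created while its level was below $j$.

Second, a query link $uv$ created in stage $t_0$ satisfies, for every later value of $\ell(v)$,
$$\text{length}(uv)\ge2(\ell_{t_0}(u)-\ell(v))+2. \tag{4}$$

The next three lemmas hold by induction over the stages. They show in particular that request (d) and Step 3 can always be carried out.

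**Lemma 6.** *We have $|\Gamma_t(x)|\le\Lambda$. Moreover, if $\mathrm{dist}(x,y)=2\rho_t(x,y)$, then $y\in\Gamma_t(x)$.*

*Proof.* A link tight at stage $t'$ has even length, so it is a query link. It was created before stage $t'$, because later query links have length at least $2\rho_{t'}+2$. By (4), its higher end has risen since its creation.

Hence, by (∗), a point of level $j\ge1$ has fewer than $\theta_j$ tight links going down. Also by (∗), a point of level $j<\beta$ has fewer than $\theta_{j+1}$ tight links going up. So for each stage and direction, at most $\theta_1\cdots\theta_\beta$ monotone tight paths start at $x$, counting the trivial path. Since $T<k$, the size bound follows.

For the second claim, choose a stage $t'$ attaining $\rho_t(x,y)$. Each link of a shortest path has length at least twice the change of $\ell_{t'}$ across it. Equality for the whole path forces all its links to be tight and $\ell_{t'}$ to be monotone. ∎

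**Lemma 7.** *At every stage and for each $j\ge1$, at most $\kappa n_j$ points have level at least $j$. Every class of level $j\ge1$ has at least $n_j/(4k)$ points. The class of level 0 has at least $3n/4$ points.*

*Proof.* We first count the points for which a level of at least $j$ has been requested.

- Request (a) accounts for at most $2m/\theta_j=2n_j$ points.
- Request (b) accounts for at most $k\le n_j$ points.
- Request (c) accounts for at most $(2m/H)(\Lambda+\theta_\beta)\le n_\beta\le n_j$ points.
- Each set in request (d) determines a different history: follow $K$, then move to the requested level in stage $t$ and stay there. So there are at most $k$ such sets, and they account for at most $n_j$ points.

Next suppose that Step 2 raises $v$ to level $j$ because of a link $uv$, where $u$ has level $i$. The link is a query link, since the ends of a hub link always have equal levels. Its length is at least 2, so $i>j$. By (4), it was created while $u$ had level at most $i-2$. By (∗), $u$ has fewer than $\theta_{i-1}$ such links.

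Let $N_j$ be the number of points of level at least $j$. We have shown that
$$N_j\le5n_j+\sum_{i>j}N_i\theta_{i-1}.$$
For $i>j$ we have $n_i\theta_{i-1}=n_{i-1}\le n_j$. Downward induction gives $N_j\le5\cdot2^{\beta-j}n_j\le\kappa n_j$. In particular, $N_1\le\kappa m/\theta\le n/4$.

Finally, consider a class of level $j\ge1$. When its points entered level $j$, request (d) asked for level $j$ for $\lfloor n_j/k\rfloor\ge n_j/(2k)$ points of their previous class. Each of these points is in the class under consideration unless its level exceeds $j$. That is impossible for $j=\beta$. For $j<\beta$, it applies to at most $\kappa n_{j+1}\le\kappa n_j/\theta\le n_j/(4k)$ points. ∎

Request (d) needs at most $\beta n_{i+1}/k$ points from a class of level $i$. By Lemma 7 and the choice of $\theta$, the class has that many.

**Lemma 8.** *When a class is sealed, each of its points conflicts with at most $\Lambda^2H$ points.*

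*Proof.* Suppose that the load of $x$ first reaches $H$ in stage $t'$. From then on $x$ has level $\beta$, so it is the higher end of any tight link at $x$. By (4), such a link was created while the level of $x$ was below $\beta$. But request (c) raised the other ends of all those links to level $\beta$. So $x$ has no tight links from stage $t'$ on. Consequently $\Gamma_t(x)=\Gamma_{t'-1}(x)$ for all $t\ge t'$, and all points of this set have level $\beta$ at stage $t'$.

Now let $y$ belong to a class sealed in stage $t$, so that $\ell_{t-1}(y)<\beta$. By the previous paragraph and symmetry, every $x\in\Gamma_t(y)$ is in fewer than $H$ answered queries. To reach a point that conflicts with $y$, we choose $x\in\Gamma_t(y)$, an answered query $xx'$, and a point of $\Gamma_t(x')$. There are at most $\Lambda\cdot H\cdot\Lambda$ choices. ∎

Every class has at least $n_\beta/(4k)$ points. By (2), a point conflicts with at most an $n^{-\gamma}$ fraction of its class. Since $\gamma c>1$, Lemma 5 applies in Step 3.

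**Lemma 9.** *The final metric agrees with all answers.*

*Proof.* Suppose that the query $xx'$ received the answer $a$. Just after its link is created, $\mathrm{dist}(x,x')=a$. Also $a\le2\rho_t(x,x')+2$ in that stage and every later stage $t$. So it suffices to show that no new link creates a path from $x$ to $x'$ shorter than $a$. We add links one at a time.

A path through a query link created in stage $t$ has length at least $2\rho_t(x,x')+2\ge a$.

Suppose instead that a new hub link $yo$ creates a simple path of length at most $a-1\le2\rho_t(x,x')+1$. After possibly exchanging $x$ and $x'$, the path goes from $x$ to $y$, crosses to $o$, and continues to $x'$. Since $\rho_t(y,o)=0$, its length is at least
$$\mathrm{dist}(x,y)+1+\mathrm{dist}(o,x')\ \ge\ 2\rho_t(x,y)+1+2\rho_t(o,x')\ \ge\ 2\rho_t(x,x')+1 .$$
Equality must hold throughout. Lemma 6 then gives $x\in\Gamma_t(y)$ and $x'\in\Gamma_t(o)$. So $y$ and $o$ conflict, contrary to Step 3. ∎

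The algorithm is deterministic, so by Lemma 9 it produces the same output when run on the final metric. There are at most $k/c$ classes, and hence at most $k$ hubs. Every point is within distance 1 of a hub, so $\mathrm{OPT}=1$.

Every output point $x$ has level $\beta$. The sets $\Gamma_T(x)$ of the output points together contain at most $k\Lambda\le n/4$ points. By Lemma 7, some point $v$ of level 0 lies outside all of them. For each output point $x$ we have $\rho_T(x,v)=\beta$, and Lemma 6 excludes $\mathrm{dist}(x,v)=2\beta$. Thus $d(x,v)\ge2\beta+1$. This proves Theorem 2. ∎

## 5. A LOWER BOUND FOR LARGE MACHINES

We prove Theorem 3. Suppose that $c(R+2)\le k$, so the algorithm makes at most $m=kSs\ge n$ queries. Let $\theta=\lceil8m/n\rceil$ and $b=\lfloor n/(4k)\rfloor$. The hypothesis $km\le n^{2-\gamma}$ gives $k\theta=O(n^{1-\gamma})$ and $\theta/b=O(n^{-\gamma})$.

**Adversary:** A point is *free* until it is placed in a class. Before answering a batch, form a new class from all free points of load at least $\theta$ and $b$ further free points. When the output is named, form one class from the free output points and $b$ further free points. Then form a last class from all remaining points.

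Call a pair *early* if it was answered while both its points were free. When a class is formed, choose at most $c$ hubs in it by Lemma 5, treating early pairs as conflicts. Distances are defined as follows.

- An early pair has distance 2.
- Any other pair not contained in one class has distance 3.
- Any other pair within a class has distance 1 if it contains a hub, and distance 2 otherwise.

These rules determine the distance of each pair by the time it is answered.

**Analysis:** At most $2m/\theta\le n/4$ points ever reach load $\theta$. So the last class has at least $n-n/4-k-(R+1)b\ge n/2-k$ points. In particular, the free points never run out, and every class has at least $b$ points. Each point is in fewer than $\theta$ early pairs. Since $n(\theta/b)^c<1$ for large $n$, Lemma 5 applies.

With distances in $\{1,2,3\}$, the triangle inequality can fail only on a triangle with sides $1,1,3$. Pairs at distance 1 lie within a class and pairs at distance 3 do not, so there is no such triangle. The at most $c(R+2)\le k$ hubs give $\mathrm{OPT}=1$.

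No output point lies in the last class. Fewer than $k\theta<n/2-k$ points form an early pair with an output point. Hence some point of the last class is at distance 3 from every output point. ∎
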